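# Exact renormalization group flow of multiple-arc random matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We integrate the large-$N$ renormalization group flow that eliminates eigenvalues at the outer edges of the spectrum of a hermitian matrix model. The potential is any confining polynomial for which the edges used are regular and the effective potential has no stationary point beyond them. The exact $\beta$-function diverges on the boundary of this class. The flow is a Loewner evolution of the spectral curve, and it conserves the instanton actions and the number of eigenvalues in each untouched arc. Within this class we find all fixed points, their exponents and the fate of every trajectory. On the basins of the gaussian, inverse-gaussian and multicritical points the flow is conjugate to a dilation. The inverse-gaussian point is unstable against a change of filling fractions, and ensembles with three or more arcs reach a critical potential in finite time.

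PACS: 11.15.Pg, 02.10.Yn

## 1 Introduction

The large-$N$ renormalization group of Brézin and Zinn-Justin [1] relates a matrix ensemble to one of smaller size. Its attractive fixed points have been proposed as the origin of random matrix universality [2]. Higuchi, Itoi, Nishigaki and Sakai turned the idea into an exact nonlinear equation for the free energy, by integrating out one eigenvalue at an edge of the spectrum [3]. In ref. [4] they applied it to level densities with several arcs. For the double-well model they recovered the merging transition as an unstable fixed point. They also found an attractive inverse-gaussian point, which they associated with the multiple-arc universality of Ambjørn and Akemann [5].

Ref. [4] defines an exact $\beta$-function, but sets it aside because it involves the free energy itself. The flow is then drawn from an approximation, as it is in later treatments [6, 7]. In this letter we ask what the exact flow conserves, and where it takes a given ensemble. To our knowledge these questions have not been addressed.

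We work in the planar limit, with confining polynomial potentials of any degree and any number of arcs. We assume that the outer edges at which eigenvalues are removed are regular, and that the effective potential has no stationary point beyond them.

We first show that the flow is a Loewner evolution of the spectral curve. Lowering $N$ to $Ne^{-t}$ multiplies suitably normalized periods of the curve by $e^t$. For the level density, this amounts to deleting the outermost eigenvalues and applying a conformal map to the rest.

We then determine the global phase portrait. For each choice of edges and each degree there is exactly one fixed point, and we compute all its exponents. A trajectory lasts forever only if it has one arc, or two arcs with prescribed filling fractions. In particular, the classes of ref. [5] with three or more arcs are not basins of fixed points of this flow. Finally we obtain the exact $\beta$-function of the double-well model in elementary functions.

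Several of our tools have precedents. The identification of instanton actions with integrals on the spectral curve is due to David [8]. Periods are standard coordinates on spaces of such curves, and were used for equilibrium problems by Bertola [9]. Laplacian growth is a Loewner–Kufarev evolution with many conserved quantities [10], and it suggested the method used here. Isoperiodic deformations of comb domains are related to a Loewner equation in ref. [11].

## 2 Renormalization group equation

We consider the weight $\exp[-N\,{\rm tr}\,V(\phi)]$ with
$$V(z)=\sum_{k=1}^m\frac{g_k}{k}z^k,\qquad m\ge4\ \text{even},\quad g_m>0. \tag{1}$$
The planar free energy is a minimum over probability measures,
$$F=\min_\rho\Big[\int V\rho+E(\rho)\Big]-\frac34,\qquad E(\rho)=-\iint\log|x-u|\,\rho(x)\rho(u)\,dx\,du. \tag{2}$$

We use the following standard facts [12]. The minimizer is unique, and its support is bounded, locally uniformly in $V$. It is characterized by the existence of a constant $L$ such that
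$$V_{\rm eff}(x)=V(x)-2\int\log|x-u|\,\rho(u)\,du-L \tag{3}$$
vanishes on the support and is nonnegative elsewhere. Its resolvent $W$ makes $(V'-2W)^2$ a polynomial. The potential is called *critical* if this polynomial has a multiple real root at a zero of $V_{\rm eff}$.

The minimum conditions for two potentials add up to $2E(\rho-\tilde\rho)\le\int(\tilde V-V)(\rho-\tilde\rho)$. The Fourier representation of $E$ bounds each moment of $\rho-\tilde\rho$ by a constant times $E(\rho-\tilde\rho)^{1/2}$. Hence the moments $\mu_j$ are locally Lipschitz in the couplings, and $\partial F/\partial g_j=\mu_j/j$.

The renormalization group equation treats the moments as independent variables. We therefore call a *curve* any real polynomial $Q$ whose square root has at infinity the form
$$y=\sqrt Q=V'-2W,\qquad W=\sum_{j\ge0}\mu_jz^{-j-1},\quad\mu_0=1. \tag{4}$$
We write $a_j=\mu_j/j$, and define a linear functional by $\langle z^j\rangle=\mu_j$. Let $(\cdot)_+$ and $(\cdot)_-$ denote the polynomial part of a series and the remainder. Then
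$$Q=V'^2-4(V'W)_+,\qquad\langle V'\rangle=0,\qquad\langle zV'\rangle=1. \tag{5}$$
Thus $g_1,\dots,g_m,\mu_1,\dots,\mu_{m-2}$ are free coordinates, and the two Schwinger–Dyson equations in (5) fix $\mu_{m-1}$ and $\mu_m$.

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest real roots of $Q$. We fix $0\le w<1$, and remove eigenvalues at $\lambda_+$ and $\lambda_-$ in the proportion $1-w$ to $w$. The *active edges* are $\lambda_+$ and, if $w>0$, also $\lambda_-$. All other roots of $Q$, real or not, are called *passive*. Let $\mathcal D$ be the open set of curves whose active edges exist and are simple roots. On $\mathcal D$ the equation of refs. [3, 4] is $2F=G(g,\partial F/\partial g)$, where
$$G=-\frac32+\sum_{k=1}^mg_ka_k+(1-w)L_++wL_-,\qquad L_\pm=\lim_{X\to\infty}\Big[V(\pm X)-2\log X-\int_{\lambda_\pm}^{\pm X}y\,du\Big]. \tag{6}$$
The free energy (2) solves it for every $w$, since for the minimizer $L_\pm=L=\int V\rho+2E(\rho)$.

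The choice $w=0$ is the multi-coupling equation of ref. [4]. For $w=1/2$ the function $G$ is invariant under $z\to-z$, and its restriction to even curves is the ${\bf Z}_2$-symmetric equation of that paper.

The characteristics of $2F=G$ are
$$\dot g_j=\frac{\partial G}{\partial a_j},\qquad\dot a_j=2a_j-\frac{\partial G}{\partial g_j}, \tag{7}$$
and the matrix size at time $t$ is $N_t=Ne^{-t}$. The exact $\beta$-function of ref. [4] is $\partial G/\partial a$ evaluated at $a=\partial F/\partial g$.

Ref. [4] sets $g_1=0$, $g_2=\pm1$ and eliminates $a_1,a_2$ by the Schwinger–Dyson equations. By the chain rule, this amounts to adding $\alpha\langle V'\rangle+\eta(\langle zV'\rangle-1)$ to $G$, with multipliers chosen so that $\dot g_1=\dot g_2=0$. The added terms generate the affine changes of variable $Q(z)\to c^2Q(cz+d)$, $c>0$. We therefore keep all the couplings, and regard affinely related curves as the same model.

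For $Q\in\mathcal D$ we define
$$\psi(z)=2\pi i(1-w)+\int_{\lambda_+}^zy\,du, \tag{8}$$
continuing $y$ from $(\lambda_+,\infty)$ along a path in the upper half-plane $\mathbb H$. We call $Q$ *physical* if it is the curve of the minimizer for its own potential. By (3), this happens exactly when:

1. the non-real roots have even multiplicity, so that $y$ is holomorphic in $\mathbb H$;
2. $\rho(x):={\rm Im}\,y(x+i0)/2\pi\ge0$;
3. ${\rm Re}\,\psi\ge0$ on $\mathbb R$, with equality where $Q<0$.

In that case
$$\psi(x)=V_{\rm eff}(x)+2\pi i\,[n(x)-w],\qquad n(x)=\int_{-\infty}^x\rho . \tag{9}$$

A potential is *admissible* if its physical curve lies in $\mathcal D$. This is the assumption made in the introduction. It holds for convex potentials, for which $y/\sqrt{(z-\lambda_-)(z-\lambda_+)}$ is a positive polynomial. It also holds for all $q$-arc potentials of degree $2q$, since the $2q$ edges and a double root in each gap exhaust the roots of $Q$.

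## 3 Loewner equation

Let $\sigma$ be the positive measure with density $2(1-w)/|y|$ on $(\lambda_+,\infty)$ and, if $w>0$, density $2w/|y|$ on $(-\infty,\lambda_-)$. We put
$$v(z)=\int\frac{d\sigma(u)}{u-z},\qquad\sigma_l=\int u^l\,d\sigma(u)\quad(0\le l\le m-3). \tag{10}$$
We shall identify (7) with
$$\partial_ty=y-(vy)',\qquad\text{that is,}\qquad\partial_tQ=2Q-vQ'-2v'Q. \tag{11}$$
Both systems are linear in $w$, and the two edges are exchanged by $z\to-z$. It therefore suffices to treat $w=0$, and we write $\lambda=\lambda_+$.

First we make (7) explicit. Eq. (5) gives $\partial Q/\partial\mu_j=-4\sum_{k\ge j+2}g_kz^{k-j-2}$, so that
$$\dot g_j=g_j+j\sum_{k=j+2}^mg_k\,\sigma_{k-j-2}. \tag{12}$$
Under a variation $\delta V=f$ at fixed moments, with $\deg f\le m$, eq. (5) gives $\delta y=f'+2(f'W)_-/y$. The second half of (7) is therefore
$$\frac d{dt}\langle f\rangle=\langle f\rangle-f(\lambda)+2\int_\lambda^\infty\frac{(f'W)_-}{y}\,du. \tag{13}$$

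Next we check that (11) keeps $Q$ a polynomial. The function
$$K(u,z)=\frac{Q'(z)+Q'(u)}{u-z}+\frac{2[Q(z)-Q(u)]}{(u-z)^2}$$
is a polynomial. Weierstrass's classical interchange identity, which is verified by differentiation, gives
$$vQ'+2v'Q=2\int_\lambda^\infty\Big[\frac{K(u,z)}{y(u)}-2\,\partial_u\frac{y(u)}{u-z}\Big]du .$$
Differentiating $2m$ times in $z$ removes $K$ and leaves a total derivative with vanishing boundary terms. So the left side is a polynomial. Its degree is at most $2m-4$, because $v=O(1/z)$ in a sector around the imaginary axis. It depends smoothly on $Q\in\mathcal D$, since its values at non-real points do.

In the same sector, dominated convergence gives
$$v=-\sum_{l=0}^{m-3}\sigma_lz^{-l-1}+o(z^{2-m}),$$
and Cauchy's estimates allow us to differentiate this expansion. The polynomial part of the first equation in (11) is then exactly (12).

For the moments we use $\langle f\rangle=-\frac1{4\pi i}\oint fy\,dz$ on a circle $|z|=X$ enclosing all the roots. The function $vy$ jumps by the constant $4\pi i$ across $(\lambda,\infty)$. Eq. (11) and an integration by parts give
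$$\frac d{dt}\langle f\rangle=\langle f\rangle-f(X)-\int_\lambda^\infty\frac{du}{y(u)}\oint\frac{dz}{2\pi i}\,\frac{f'(z)y(z)}{u-z}.$$
The inner integral equals $(f'y)_-(u)$ for $u>X$, and $(f'y)_-(u)-f'(u)y(u)$ for $u<X$. Since $(f'y)_-=-2(f'W)_-$, we obtain (13). The case $f=1$ shows that $\mu_0=1$ is preserved. We have proved:

**(I)** *On $\mathcal D$, the characteristic flow (7) is given by eq. (11).*

Eq. (11) is covariant under affine changes of $z$, with $v$ transforming as a vector field.

The domain $\mathcal D$ is forced on us by the equation. If a sequence in $\mathcal D$ tends to a curve outside it, the limit has a multiple root at or beyond a limiting active edge. Fatou's lemma then gives $\sigma_0\to\infty$. By (12), $\dot g_{m-2}$ diverges while $\dot g_m$ and $\dot g_{m-1}$ stay bounded, and no affine term can compensate for this.

We now derive the conservation laws. Near $\lambda_+$ we have $y\sim c\sqrt{z-\lambda_+}$ and $v\sim2\pi(1-w)/(c\sqrt{\lambda_+-z})$, so that $vy\to2\pi i(1-w)$ from $\mathbb H$. This is the constant in (8), and (11) integrates to
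$$\partial_t\psi=\psi-v\,\psi'. \tag{14}$$
Let $h_t$ solve
$$\partial_th_t=v_t(h_t),\qquad h_0(z)=z. \tag{15}$$
Since ${\rm Im}\,v>0$ in $\mathbb H$, this is a chordal Loewner–Kufarev equation. Along its solutions, $e^{-2t}Q_t(h_t)\,h_t'^2$ and $e^{-t}\psi_t(h_t)$ are constant.

The field $v$ is holomorphic near each passive root $r$. Hence $r$ moves according to (15) and keeps its multiplicity. For $r$ in the closed upper half-plane, with the path in (8) deformed continuously,
$$\psi_t(r_t)=e^t\,\psi_0(r_0). \tag{16}$$

These laws determine the flow locally when all the roots are simple. Join $\lambda_+$ to $2m-4$ passive roots by disjoint paths, using mirror images for the roots below the real axis. The paths lift to a homology basis of $y^2=Q$, which has genus $m-2$. If a variation of $Q$ leaves all $\psi(r)$ unchanged, then $\delta y\,dz$ has neither periods nor residues. It is therefore $d(py)$ for a polynomial $p$. Since $\delta y=O(z^{m-1})$, we have $\deg p\le1$, and the variation is affine. Thus:

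**(II)** *The passive roots keep their multiplicities, and the numbers $N_t\psi_t(r_t)$ are conserved. Near a curve with simple roots, the real and imaginary parts of the $\psi(r)$ include a coordinate system on $\mathcal D$ modulo affine maps. In these coordinates the flow is multiplication by $e^t$.*

## 4 Flow of the ensembles

The flow preserves physical curves, in both directions of time. Indeed, conditions 1 and 2 of sect. 2 depend only on the multiplicities of the roots and on the order of the real ones. The function ${\rm Re}\,\psi$ is monotone between real roots and increases outward beyond $\lambda_\pm$. So condition 3 depends only on the signs of ${\rm Re}\,\psi$ at the real roots. At passive roots these are preserved by (16). At $\lambda_+$ the value is zero, and at an active $\lambda_-$ it equals the value at the next real root.

Physical characteristics therefore project onto solutions of $\dot g=\beta^{\rm exact}(g)$. These are the only solutions, since $\beta^{\rm exact}$ is locally Lipschitz on admissible potentials. Let $[0,t_1)$ be the maximal forward interval of one of them.

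We claim that the roots of $Q_t$ stay bounded on $[0,t_1)$. By (12), $g_m$ and $g_{m-1}$ are proportional to $e^t$, so the sum of the roots is constant. Suppose that their largest modulus $R$ tends to infinity along a sequence of times. After passing to a subsequence, the roots divided by $R$ converge. The functions $\psi_t(Rz)/(g_m(t)R^m)$ then converge locally uniformly on $\overline{\mathbb H}$ to a function $\tilde\psi\sim z^m/m$.

By (9), $\tilde\psi$ is real on $\mathbb R$, so it is a real polynomial. By (9) and (16), it vanishes at all its critical points. If there are $s$ distinct critical points, $\tilde\psi$ has at least $m-1+s$ zeros, and hence $s=1$. The rescaled roots thus have a common limit. This limit must be $0$ because their sum tends to zero, whereas one of them has modulus $1$. The contradiction proves the claim.

By (16), a real passive root obeys $n_t(r_t)=w+e^t[n(r)-w]$. Define
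$$t_*=\sup\big\{t:\ 0<w+e^t[n(r)-w]<1\ \text{ for all real passive $r$ with } n(r)\ne w\big\}. \tag{17}$$
An active edge has positive mass next to it, so $t_1\le t_*$.

Suppose that $t_1<t_*$. Then $\rho_t$ is bounded, and the mass between an active edge and any other real root is bounded below. The distance between them is therefore bounded below as well. The non-real roots move away from the real axis, because ${\rm Im}\,v>0$ in $\mathbb H$. So $Q_t$ stays in a compact subset of $\mathcal D$, contrary to maximality. Hence $t_1=t_*$.

Since the roots are bounded, so are the numbers $e^{-t}g_k(t)$. Eq. (12) gives
$$\frac d{dt}\big(e^{-t}g_{m-2}\big)=(m-2)\,g_m(0)\,\sigma_0>0,$$
and hence $\int_0^{t_*}\sigma_0\,dt<\infty$. For large $|u|$ we have $|y_t(u)|\ge ce^t|u|^{m-1}$, so $|\sigma_l|\le C(\sigma_0+e^{-t})$. By (12) again, $e^{-t}V_t$ converges as $t\to t_*$.

We shall also need a lower bound on masses. On at least half of any interval $I$, the distance to every root exceeds $|I|/8m$. If $I$ lies in the support, it follows that
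$$\int_I\rho_t\ \ge\ c\,e^t|I|^m,\qquad c>0. \tag{18}$$
If $t_*<\infty$, the mass between some active edge and the next real root tends to zero. By (18) these two roots coalesce, at a zero of $V_{\rm eff}$. Thus:

**(III)** *The trajectory of an admissible potential exists exactly for $0\le t<t_*$, and $e^{-t}V_t$ converges as $t\to t_*$. If $t_*$ is finite, $V_t$ tends to a critical potential.*

Since $|v|\le\sigma_0/{\rm Im}\,z$, eq. (15) defines a univalent map $h_t:\mathbb H\to\mathbb H$ for every $t<t_*$. For real $x$ off the support of $\sigma$, the solution continues until it meets an active edge, where $n_t$ equals $0$ or $1$. Taking real and imaginary parts of $\psi_t\circ h_t=e^t\psi_0$, we obtain:

**(IV)** *For $t<t_*$, the density $\rho_t$ is obtained from $\rho_0$ by deleting the mass $(1-w)(1-e^{-t})$ on the right and $w(1-e^{-t})$ on the left, transporting the rest by $h_t$, and normalizing. At every surviving real point $x$, the quantity $N_tV_{{\rm eff},t}(h_t(x))$ is conserved.*

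In particular, the flow conserves the tunneling action across each gap, and the number of eigenvalues in each arc without an active edge. The fractional parts of such filling numbers are known to enter the two-level correlator [13].

## 5 Fixed points

A curve is fixed modulo affine maps if and only if $\xi=v-\alpha-\eta z$ satisfies
$$y=(\xi y)',\qquad\text{that is,}\qquad 2Q=\xi Q'+2\xi'Q, \tag{19}$$
for some real $\alpha$ and $\eta$. We do not assume here that the curve is physical.

By (19), $\xi$ vanishes at every passive root. Conversely, let $r$ be any zero of $\xi$ off the support of $\sigma$, and let $\kappa\ge0$ be the order of $Q$ at $r$. Then (19) gives $\xi'(r)=2/(\kappa+2)>0$.

If $r$ were not real, ${\rm Im}\,\xi(r)=0$ would give
$$\eta=\int\frac{d\sigma(u)}{|u-r|^2}\ \ge\ {\rm Re}\,v'(r),$$
that is, ${\rm Re}\,\xi'(r)\le0$. So all these zeros lie in the real interval complementary to the support of $\sigma$. There $\xi$ is real and has positive slope at each zero, so it has at most one.

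All the passive roots therefore coincide at one real point $b$. Their number is $\kappa=2m-4$ if $w>0$, and $\kappa=2m-3$ if $w=0$. After normalizing $\lambda_\pm=\pm1$, the curve is the physical one with
$$\rho_{m,w}(x)\propto(x-b)^{m-2}\sqrt{1-x^2},\qquad n(b)=w. \tag{20}$$
The condition on $b$ follows by integrating $y=(\xi y)'$ from $b$ to $\lambda_+$.

This condition has a unique solution $b\in[-1,1)$, because the ratio of the masses to the left and right of $b$ increases from $0$ to $\infty$, with positive derivative on $(-1,1)$. For $w=0$ the solution is $b=-1$. Conversely, (20) is fixed, since the flow preserves both the multiplicities and the relation $n(b)=w$. The densities (20) are the known multicritical ones, at an edge [14] or in the interior [15].

To find the exponents, we normalize nearby curves so that $\lambda_+=1$ and the passive roots sum to zero. Their power sums $p_2,\dots,p_\kappa$, together with $\lambda_-$ if $w>0$, are local coordinates. In this normalization the passive roots move with the velocity $v$ minus an affine function, which we expand as $\sum_l\xi_lz^l$. Then
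$$\dot p_j=j\sum_{l\ge0}\xi_l\,p_{j+l-1}.$$
At the fixed point $\xi_0=0$, $\xi_1=2/(\kappa+2)$, and all $p_j$ with $j\ge1$ vanish. For $j>\kappa$, the sum $p_j$ is of second order in $p_2,\dots,p_\kappa$. The linearized system is therefore triangular, with diagonal entries $j\xi_1$.

If $w>0$, there remains the invariant line on which all the $p_j$ vanish. On it $n(b)-w$ is a coordinate, and it grows as $e^t$. We conclude:

**(V)** *For each $m$ and $w$, the density (20) is the only fixed point in $\mathcal D$ modulo affine maps. The exponents of (7) at this point are*
$$\frac{2j}{\kappa+2}\qquad(j=2,\dots,\kappa), \tag{21}$$
*together with $1$ if $w>0$. On even curves with $w=1/2$, only the exponents (21) with even $j$ remain.*

Eqs. (10) of ref. [4] say that $(g_*,a_1)$ is a zero of (7), and that $2/\gamma$ is an exponent with eigenvector $(1,2a_2)$. For the even quartic model, (21) gives $2/3$ and $4/3$. The first corresponds to the value $\gamma=3$ found there.

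## 6 Basins of attraction

By (17), a trajectory lasts forever if and only if all its real passive roots lie in the set $J=\{x:n(x)=w\}$. This set is a point, a closed gap or, for $w=0$, a half-line. There are thus two possibilities, in which the parity of the vanishing orders is forced by conditions 2 and 3 of sect. 2.

**(a)** There is one arc, and $\rho>0$ in its interior except possibly at the point $b$ of the arc with $n(b)=w$. Near $b$ we have $\rho\sim|x-b|^{2\nu}$ if $w>0$, and $\rho\sim|x-b|^{2\nu+1/2}$ if $w=0$. Here $\nu\ge0$ is an integer.

**(b)** We have $w>0$, there are two arcs with masses $w$ (left) and $1-w$ (right), and $\rho>0$ in their interiors. Near the inner edges $b_\pm$ we have $\rho\sim|x-b_\pm|^{2\nu_\pm+1/2}$, with integers $\nu_\pm\ge0$.

In both cases (18) shows that the length of each arc tends to zero. On the other hand, the roots not on a given arc stay at a distance from it which is bounded below. For non-real roots this follows from ${\rm Im}\,v>0$. A real one lies beyond a passive end $b$ of the arc. The nearest such root $r$ is passive, and $V_{\rm eff}$ is strictly monotone between $b$ and $r$. By (16), $|\psi_t(r_t)-\psi_t(b_t)|$ is a positive multiple of $e^t$. Since $|y_t|\le Ce^t$ on bounded sets, $|r_t-b_t|$ is bounded below.

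The factors of $\rho_t=|Q_t|^{1/2}/2\pi$ that come from the distant roots are therefore constant on the arc, up to a factor tending uniformly to $1$. In case (a) with $w>0$ and $\nu>0$, the relation $n_t(b_t)=w$ fixes the limiting position of $b_t$ within the arc. Writing $\rho_{2,w}$ for the semicircle, we have:

**(VI)** *An admissible potential has $t_*=\infty$ exactly in cases (a) and (b). Rescale each arc to $[-1,1]$ with unit mass. In case (a) the density converges uniformly to $\rho_{2\nu+2,w}$. In case (b) the right arc converges to $\rho_{2\nu_++2,0}$ and the left arc to the mirror image of $\rho_{2\nu_-+2,0}$, while the ratio of their lengths to the gap tends to zero.*

The basin of the gaussian point is thus case (a) with $\nu=0$, and it contains all convex potentials. The basin of the inverse-gaussian point, which consists of two infinitely separated semicircles, is case (b) with $\nu_\pm=0$. For $w=1/2$ it contains every admissible even two-arc potential that is not critical, in any degree.

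If the left arc instead has mass $\epsilon\ne w$, then $\epsilon-w$ grows as $e^t$ and the trajectory ends at a critical potential. The filling fraction is therefore a relevant perturbation of the inverse-gaussian point, with exponent exactly $1$. With three or more arcs, $t_*$ is finite for every $w$.

The fixed points are also connected to each other. For even $m'$ with $2\le m'<m$, replace $(x-b)^{m-2}$ in (20) by
$$(x-b)^{m'-2}\,[(x-b)^2+\delta]^{(m-m')/2},$$
with small $\delta>0$ and $b$ readjusted so that $n(b)=w$. This ensemble flows forward to $\rho_{m',w}$ by (VI). It flows backward to $\rho_{m,w}$, since all the exponents in (V) are positive.

We now integrate the flow on the basins. For $t_*=\infty$, put $U=\lim e^{-t}V_t$, with its constant term chosen so that $\min U=0$. Since $|W|\le1/{\rm Im}\,z$, we have $e^{-2t}Q_t\to U'^2$. Hence the roots converge, and $e^{-t}\psi_t\to U$ locally uniformly on $\overline{\mathbb H}$.

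Since $\int_0^\infty\sigma_0\,dt<\infty$, the maps $h_t$ converge to a univalent map $h:\mathbb H\to\mathbb H$, with
$$\psi_0=U\circ h,\qquad|h(z)-z|\le C/{\rm Im}\,z. \tag{22}$$
The conserved numbers $\psi_0(r)$ are thus critical values of the polynomial $U$. Every critical point of $U$ in $\mathbb H$ is the limit of a non-real root, and so lies in $h(\mathbb H)$.

We show that $U$ determines $h$. The cluster set of $h$ at a real point $x$ is connected and lies in the finite set $U^{-1}(\psi_0(x))$. So $h$ extends continuously to $\mathbb R$. By (22), $(h(z)/z)^m\to1$ at infinity, and hence $h(z)/z\to1$. The boundary of $h(\mathbb H)$ is therefore $h(\mathbb R)$.

To the right of $J$, the function $\psi_0$ traces the broken line $\ell_+$ from $0$ to $2\pi i(1-w)$ and on to $2\pi i(1-w)+\infty$. If $w>0$, to the left of $J$ it traces the broken line $\ell_-$ from $0$ to $-2\pi iw$ and on to $-2\pi iw+\infty$. These values are not real, so the corresponding points $h(x)$ lie in $\mathbb H$. They are not critical points of $U$, since they lie on the boundary of $h(\mathbb H)$. They consequently form the unique lifts $\Gamma_\pm$ of $\ell_\pm$ under $U$ that go to infinity in the directions $\pm1$.

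If $J$ is a point, its image is the common end of $\Gamma_\pm$. Otherwise each $h_t$ is real on the interior of $J$ and extends across it by reflection. These extensions are locally bounded uniformly in $t$, because $e^{-t}\psi_t\circ h_t=\psi_0$ and $e^{-t}\psi_t\sim g_m(0)z^m/m$ uniformly in $t$. By Vitali's theorem, $h$ is real on $J$.

It follows that $h(\mathbb H)$ is the component $\Omega_U$ of $\mathbb H\setminus\overline{\Gamma_+\cup\Gamma_-}$ that contains the far end of the imaginary axis, where $\Gamma_-$ is empty if $w=0$. This domain depends only on $U$ and $w$. Thus:

**(VII)** *On admissible potentials with $t_*=\infty$, the map $V\mapsto U$ is injective and takes $V_t$ to $e^tU$. It is inverted by $V'=((U\circ h)')_+$, where $h$ is the conformal map of $\mathbb H$ onto $\Omega_U$ with $h(z)-z\to0$ as ${\rm Im}\,z\to\infty$.*

Let $x_0$ be a nondegenerate real critical point of $U$. Expand $V_t$ about its nearby critical point, and normalize it to $g_1=0$, $g_2=\pm1$ as in ref. [4]. Then
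$$\lim_{t\to\infty}e^{(k/2-1)t}g_k(t)=\frac{U^{(k)}(x_0)}{(k-1)!\,|U''(x_0)|^{k/2}}\qquad(k\ge3). \tag{23}$$

In the gaussian basin we may take for $x_0$ the limit of the arc, since exactly two roots of $Q_t$ tend to it. In case (b) we may take the limit of any nondegenerate maximum of $V_{\rm eff}$ in the gap. Such a maximum is a double root, and it stays apart from the other roots by the estimate used for (VI). The exponents $1-k/2$, computed in ref. [4] at the gaussian point, therefore also govern the approach to the inverse-gaussian point, where the algorithm of that paper does not apply.

## 7 Double-well model

For $V=-\frac12z^2+\frac g4z^4$ and $w=1/2$, eq. (12) applied to the invariant $g=g_4/g_2^2$ gives
$$\beta^{\rm exact}(g)=-g+8g^2\int_{\lambda_+}^\infty\frac{du}{y(u)}.$$
The physical curves are known [16, 4]. They are
$$y=gz\sqrt{(z^2-1/g)^2-4/g}\quad(g<\tfrac14),\qquad y=\Big(gz^2+\frac{\Delta-2}3\Big)\sqrt{z^2-\frac{2(1+\Delta)}{3g}}\quad(g>\tfrac14),$$
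with $\Delta=\sqrt{1+12g}$, and both lie in $\mathcal D$. The integrals are elementary:
$$\beta^{\rm exact}(g)=\begin{cases}-g+4g^2\,\dfrac{{\rm artanh}\,s}{s},\quad s=\sqrt{1-4g},&0<g<\frac14,\\[3mm]-g+\dfrac{8g^2}{\Delta}\,\dfrac{{\rm artanh}\,\tau}{\tau},\quad\tau=\sqrt{\dfrac{\Delta-2}{3\Delta}},&g>\frac14.\end{cases} \tag{24}$$
Both branches vanish at $g=1/4$ with slope $2/3$, in agreement with (21).

Eq. (24) also gives a direct check of the conservation law. For $g<1/4$ the barrier height is
$$B(g)=V_{\rm eff}(0)=\frac{s}{4g}-{\rm artanh}\,s,\qquad B'(g)=-\frac{s}{4g^2}.$$
Hence $\beta^{\rm exact}=B/B'$, which is the statement $\dot B=B$.

Near the inverse-gaussian point,
$$\beta^{\rm exact}=-g+2g^2\log(1/g)+O(g^3\log g).$$
Logarithms of the coupling also appear in the expansions of ref. [6] around the gaussian point. For $g>1/4$, statement (VI) shows that the trajectory ends at the gaussian point. On the way it crosses the pure quartic potential, which lies at $g=\infty$ in this normalization.

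## 8 Summary

We have solved the planar renormalization group flow of refs. [3, 4] for admissible polynomial potentials, with eigenvalues removed at the outer edges. The flow is a Loewner evolution which conserves $N$ times the periods $\psi(r)$ of the spectral curve. This law determines the fixed points, their exponents and the lifetime of every trajectory. The trajectories that last forever are given by a conformal map, and their limits depend only on the local behavior of the density at the $w$-quantile.

These results confirm globally the attraction of the gaussian point and, under ${\bf Z}_2$ symmetry, that of the inverse-gaussian point. They also show that this flow has no analogous attractor for three or more arcs.

We have not treated the removal of eigenvalues at inner edges, or effective potentials with stationary points beyond an active edge. In those cases the integral in (6) requires a choice of contour, and the positivity of $\sigma$ used in our proofs is lost.
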